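# Vanishing Classes: A Sharp Sample-Size Threshold for Mini-Batch Generative Cross-Entropy on One-Dimensional Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Cross-Entropy (GenCE) was proposed as a data-efficient substitute for cross-entropy (CE), supported by a proof that its population risk is uniquely minimized at the true posterior. We determine how many samples this guarantee can require. We study a well-specified linear softmax classifier, with bounded slopes and unregularized biases, on $K$ unit-variance Gaussian classes with means in $[-1,1]$. The class weights and the gaps between means are at least $e^{-\sqrt{\log N}}$, where $N$ is the sample size. With high probability, full-batch GenCE then has the same minimizers as CE. For every batch size $2\le B\le N-1$, however, each minimizer of the batch-averaged loss assigns probability zero to all but $O(\log N/\log\log N)$ classes. We find the sharp leading constant at every batch size. For balanced, equally spaced classes and $N\ge K^{\log K}$, posterior recovery has its threshold at $N=K^{(1+o(1))K}$ for fixed $B$, and at $N=K^{(1/5+o(1))K}$ for $B=N-1$. CE needs $O(K\log K)$ samples on the same problem. In this setting, a closed-form reset of the biases restores a nearly parametric rate.

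## 1 Introduction

A strictly proper loss identifies the true posterior from unlimited data. When labels are scarce, it also matters how soon the empirical minimizer approaches that posterior. For cross-entropy, likelihood theory answers this question. For losses that couple the examples in a batch, much less is known.

Zhan, Zhou, and Shen [1] recently introduced such a loss. Their Generative Cross-Entropy divides the predicted probability of each observed label by the total probability that the batch assigns to that label. They prove strict properness whenever the class posteriors are linearly independent, a condition they call completeness, and they verify it for Gaussian mixtures. They leave a finite-sample version open. Since GenCE is meant to save labels, one would hope for a bound at least as good as that of CE.

> *How far can the population guarantee for GenCE be strengthened into a finite-sample guarantee?*

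We show that on Gaussian mixtures, no guarantee for the mini-batch minimizer can have sample complexity polynomial, or even singly exponential, in the number of classes. When the classes overlap on a line, minimizing the loss sends almost all output biases to $-\infty$. The number of classes that remain is at most about

$$
m_B=\frac{\log(N/\gamma^2)}{\log\log N},\qquad\text{where}\quad \gamma=\frac{N-B}{B(N-1)}. \tag{1}
$$

The effect is absent at $B=N$ and present as soon as each batch omits one example.

**Contributions.** For the one-dimensional mixtures of Definition 1 and the linear classifier (2), we prove the following.

- For every $2\le B\le N-1$, with high probability, each minimizer keeps at most $(1+o(1))m_B$ classes (Theorem 1).
- The constant is sharp for equally spaced means. Below $m_B$ classes, the posterior is recovered. Above it, $(1+o(1))m_B$ classes survive for typical nearly balanced weights (Theorem 2). This locates the sample-size threshold (Corollary 1).
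- Resetting the biases after training reduces the error to $N^{-1/2+o(1)}$ (Proposition 2).

## 2 Related Work

Three bodies of work bear on these results.

**Generative and discriminative likelihoods.** Efron [2] and Ng and Jordan [3] showed that generative classifiers can need fewer samples than discriminative ones, which is the motivation for GenCE. In case-control studies, Anderson [4] and Prentice and Pyke [5] showed that the class-conditional likelihood reproduces logistic regression when the feature distribution is left unrestricted. The full-batch equivalence in Proposition 1 is an instance of their principle, and we include it only as a baseline.

**Contrastive and mini-batch estimation.** Mini-batch GenCE is the InfoNCE loss [6] with critic $\log p_\theta(y|x)$. For the closely related ranking objective in a fixed identifiable model, Ma and Collins [7] prove consistency, and efficiency as the number of negatives grows. Zeng et al. [8] study how efficiency depends on batch size in mini-batch Cox regression. Cho et al. [9] give settings with free embeddings in which averaging a contrastive loss over all batches preserves the full-batch minimizers. We use the same averaging and find that the minimizers change drastically when the number of classes grows. Lee et al. [10] prove exponential inefficiency of binary noise-contrastive estimation with Gaussian noise in high dimension. Here the dimension is one and the negatives come from the data.

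**Self-regularization of mixture estimators.** Our method is closest to work on the nonparametric maximum likelihood estimator (NPMLE). Polyanskiy and Wu [11] bound its number of atoms by counting zeros in the optimality conditions, an idea we borrow. Han, Shen, and Wu [12] obtain $O_{\mathbb P}((\log N/\log\log N)^d)$ atoms for means in a $d$-dimensional cube, and Jiang [13] treats a randomly reweighted estimator. As in [12], we split the optimality condition into a noise term, handled by anti-concentration, and an estimation term, handled by Hermite approximation. Those results do not apply to GenCE, which couples examples and depends on labels. The relevant noise here can be as small as $N^{-5/2}$, far below the estimation error, and we isolate it precisely enough to obtain the leading constant. Sparsity also has a different consequence: a sparse NPMLE still estimates its density well, whereas a classifier that loses classes misses the posterior.

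## 3 Methodology

### 3.1 Problem Formulation

The sample $(x_i,y_i)_{i=1}^N$ is i.i.d., with $\mathbb P(y=k)=\pi_k$ and $x\mid y=k\sim\mathcal N(\mu_k,1)$. We write $q_k(x)$ for the true posterior and $\hat\pi_k$ for the empirical class frequencies. The classifier is

$$
p_\theta(k|x)=\frac{a_ke^{w_kx}}{Z(x)},\qquad Z(x)=\sum_{l=1}^K a_le^{w_lx},\qquad \theta=(a,w)\in\Theta=\Delta^{K-1}\times[-2,2]^K. \tag{2}
$$

The biases are $\log a_k$, and class $k$ *survives* if $a_k>0$. Rescaling $a$, or adding one constant to all slopes, does not change the classifier. Up to rescaling, the true parameter $\theta^*$ has $w_k^*=\mu_k$ and $a_k^*=\pi_ke^{-\mu_k^2/2}$. We measure error in total variation:

$$
\operatorname{err}(p_\theta)=\frac12\,\mathbb E_x\sum_k|p_\theta(k|x)-q_k(x)|\;\ge\sum_{k:\,a_k=0}\pi_k. \tag{3}
$$

**Definition 1 (Regular Mixture).** Let $\Lambda=e^{\sqrt{\log N}}$. A mixture with $K\ge2$ classes is *regular* if $-1\le\mu_1<\dots<\mu_K\le1$ and all weights $\pi_k$ and gaps $\mu_{k+1}-\mu_k$ are at least $1/\Lambda$. It is *equispaced* if $\mu_k=-1+2(k-1)/(K-1)$.

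Regular mixtures are complete, by [1]. The balanced equispaced mixture is regular once $N\ge K^{\log K}$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, uniformly over the mixtures and batch sizes allowed in the statement.

### 3.2 The Mini-Batch Objective

Let $\mathcal B$ be a uniformly random subset of $[N]$ of size $B$. Training with random batches targets the average of the batch loss of [1]:

$$
\mathcal L_B(\theta)=\mathbb E_{\mathcal B}\left[-\frac1B\sum_{i\in\mathcal B}\log\frac{p_\theta(y_i|x_i)}{\sum_{j\in\mathcal B}p_\theta(y_i|x_j)}\right]. \tag{4}
$$

The factor $a_{y_i}$ cancels in each ratio. Hence $\mathcal L_B$ depends only on the functions $e^{w_kx}/Z(x)$ and extends smoothly to all of the compact set $\Theta$. Any minimizing sequence with finite biases accumulates only at minimizers in $\Theta$.

Mini-batching preserves strict properness for $B\ge2$. Conditionally on the features of a batch, the log-sum argument of [1] forces each $p_\theta(k|\cdot)/q_k$ to be constant on that batch, and completeness then applies as before. The failure we describe is therefore a finite-sample effect.

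### 3.3 The Full Batch as a Baseline

**Proposition 1.** *For any means in $[-1,1]$ and $K\le N$, w.h.p. every CE minimizer on $\Theta$ has error $O(\sqrt{K\log N/N})$. If the mixture is regular, then w.h.p. $\mathcal L_N$ has exactly the same minimizers as CE.*

*Proof.* See Appendix A.5.

## 4 Theoretical Analysis

Our main result (Theorem 1) bounds the number of surviving classes at every batch size below $N$. Theorem 2 shows that the bound is attained.

### 4.1 From bias stationarity to vanishing classes

We use only two properties of a minimizer.

**Definition 2 (Fit).** A parameter $\theta\in\Theta$ is a *fit* if $\mathcal L_B(\theta)\le\mathcal L_B(\theta^*)$ and $\partial\mathcal L_B/\partial a_k\ge0$ for every $k$, with equality when $a_k>0$.

Since $\mathcal L_B$ is invariant under rescaling of $a$, every global minimizer is a fit. So is every minimizer over the biases alone, with the slopes frozen at their true values.

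**Theorem 1 (Vanishing Classes).** *Fix $\varepsilon>0$. For a regular mixture and $2\le B\le N-1$, w.h.p. every fit has at most $(1+\varepsilon)m_B$ surviving classes.*

*Proof.* See Appendix A.3.

In particular, if $K>(1+\varepsilon)m_B$, then w.h.p. the loss has no minimizer with finite biases.

**Why do classes vanish?** Informally, the biases enter (4) only through $Z$. The coefficient of the $j$-th Hermite polynomial in $Z$ can move by only about $1/\sqrt{j!}$, up to a factor exponential in $j$. Mini-batching adds noise of size about $\gamma/\sqrt N$ to the gradient in that direction. Once $j!$ exceeds $N/\gamma^2$, no choice of biases can cancel the noise, and the optimum moves to the boundary of the simplex. The solution of $j!=N/\gamma^2$ is $j\sim m_B$.

### 4.2 Sharpness and sample complexity

**Theorem 2 (Sharpness).** *Fix $\varepsilon\in(0,1)$. Let the means be equispaced and let $2\le B\le N-1$.*

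*(a) If the mixture is regular and $K\le(1-\varepsilon)m_B$, then w.h.p. every fit keeps all $K$ classes and has error at most $N^{-\varepsilon/2+o(1)}$.*

*(b) Let $2\le K\le\Lambda/2$ and $\pi_k\propto\omega_k$, with the $\omega_k$ independent and uniform on $[1,2]$. Then w.h.p. over the weights and the sample, every fit keeps at least $(1-\varepsilon)\min\{K,m_B\}$ classes.*

*Proof.* See Appendix A.4.

**Corollary 1 (Sample-Size Threshold).** *Consider the balanced equispaced mixture with $K\to\infty$, and fix $\varepsilon\in(0,1)$. Put $s=1$ if $B\ge2$ is fixed, $s=1/3$ if $B=\lfloor N/2\rfloor$, and $s=1/5$ if $B=N-1$. Then w.h.p. every fit has*

- *error at least $\varepsilon-o(1)$ if $K^{\log K}\le N\le K^{(1-\varepsilon)sK}$;*
- *error $o(1)$ if $N\ge K^{(1+\varepsilon)sK}$.*

*Proof.* In the three cases $\gamma$ has order $1$, $N^{-1}$, and $N^{-2}$, so $m_B\sim\log N/(s\log\log N)$. This expression increases for large $N$ and is asymptotic to $cK$ at $N=K^{csK}$. Apply Theorem 1 with (3) for the first claim, and Theorem 2(a) for the second. ∎

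**Implications for calibration.** Take a balanced regular mixture with $K/m_B\to\infty$. With high probability, a fit gives the true label probability zero on a $1-o(1)$ fraction of test points. Its confidence is always at least $(1-o(1))/m_B$, although no classifier has accuracy above $2/K$ on this problem.

The lost classes can be recovered from the fitted slopes and normalizer.

**Proposition 2 (Bias Reset).** *For a regular mixture and $2\le B\le N$, w.h.p. every fit has the following property. The classifier*

$$
\bar p_k(x)=\frac{\tilde a_ke^{w_kx}}{\sum_l\tilde a_le^{w_lx}},\qquad \tilde a_k=\frac{\hat\pi_k}{\frac1N\sum_ie^{w_kx_i}/Z(x_i)}, \tag{5}
$$

*has error at most $N^{-1/2+o(1)}$.*

*Proof.* See Appendix A.5.

## 5 Conclusion

On regular one-dimensional Gaussian mixtures, full-batch GenCE returns the CE estimator, and every smaller batch size $B\ge2$ limits the number of classes that a minimizer can represent. For balanced equispaced classes, the resulting sample-size threshold is $K^{\Theta(K)}$. A finite-sample theory with polynomial rates must therefore assume more than completeness, or change how the biases are fitted.

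**Limitations and future directions.** The results are asymptotic, require $N\ge K^{\log K}$, and rely on heavy class overlap. They concern probability estimates at exact, unregularized bias-stationary points. They do not address top-1 accuracy, early stopping, or weight decay, so they do not contradict the experiments of [1]. It remains open to find the analogue of $m_B$ in higher dimension, and the smallest bias penalty that keeps every class.

## A Technical Appendices

### A.1 Notation and preliminary lemmas

Throughout, $N$ is large and $C$ denotes an absolute constant. Put

$$
\ell=\sqrt{\log N},\qquad \eta=N^{-1/2},\qquad n_0=\frac{\log N}{\log\log N},\qquad J=\lceil30n_0\rceil,\qquad I=[-2\ell,2\ell].
$$

With high probability all $x_i$ lie in $I$, and we work on this event. We identify a function with its vector of sample values and write

$$
\langle f,g\rangle=\frac1N\sum_if(x_i)g(x_i),\qquad \langle f\rangle=\langle f,1\rangle,\qquad \|f\|^2=\langle f,f\rangle,\qquad \|f\|_\infty=\max_i|f(x_i)|.
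$$

Let $Y_k$ be the indicator vector of class $k$, and let $\zeta_k=Y_k-q_k$.

We need two levels of precision:

- $X\lesssim X'$ means $X\le\Lambda^CX'$. Thus $K\lesssim1$, $\log N\lesssim1$, and $q_k\gtrsim1$ on $I$.
- $\tilde O(X)$ denotes a number, or a vector in sup norm, of size at most $N^{o(1)}X$, uniformly in all parameters. Both $\Lambda^C$ and $C^J$ are $\tilde O(1)$.

Stirling's formula gives

$$
j!=N^{j/n_0+o(1)}\quad\text{uniformly for }0\le j\le J. \tag{6}
$$

Let $\phi$ be the standard normal density and $Z_*=\sum_ka_k^*e^{\mu_kx}$, so that $x$ has density $Z_*\phi$. Let $\mathcal P_m$ be the polynomials of degree at most $m$, and let $\|\cdot\|_\phi$ be the norm of $L^2(\phi)$. The orthonormal Hermite polynomials satisfy $e^{wx-w^2/2}=\sum_jw^jH_j(x)/\sqrt{j!}$.

**Lemma 1 (Hermite estimates).**

*(a) On $I$, $|H_j|\le b_j:=e^{2\ell\sqrt j+j/2}$. Moreover $b_J=\tilde O(1)$, and $\sum_{j>m}3^jb_j/\sqrt{j!}=\tilde O(1/\sqrt{m!})$ for $n_0\le m\le J$.*

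*(b) W.h.p., every $u\in\mathcal P_J$ satisfies $\|u\|_\phi\lesssim\|u\|\lesssim\|u\|_\phi$ and $u=\tilde O(\|u\|_\phi)$.*

*(c) Let $f=\sum_lc_le^{v_lx}$ with $|v_l|\le2$ and $\sum_l|c_l|\lesssim1$, and let $f_m\in\mathcal P_m$ be its Hermite truncation. Then $f-f_m=\tilde O(1/\sqrt{m!})$ for $n_0\le m\le J$. In particular, $\|f-f_J\|_\infty\le N^{-14}$. On the event in (b), $\|f_J\|_\phi\lesssim\|f\|+N^{-14}$ and $f=\tilde O(\|f\|+N^{-14})$.*

*Proof.* Cauchy's estimate on $|w|=\sqrt j$ gives $|H_j(x)|\le e^{\sqrt j|x|+j/2}$. Also $\ell\sqrt J+J=o(\log N)$. For $j\ge n_0$, consecutive terms of the series in (a) have ratio at most $Ce^{\sqrt{\log\log N}}/\sqrt{n_0}=o(1)$. This proves (a).

For $j,l\le J$, the variable $H_j(x)H_l(x)/Z_*(x)$ has mean $\mathbf 1_{[j=l]}$. Since $Z_*\ge e^{-|x|-1/2}$, its second moment is at most $e^{CJ}=\tilde O(1)$. By Chebyshev's inequality, w.h.p. the matrix of sample means is within $o(1)$ of the identity in Frobenius norm. Then $\langle u^2/Z_*\rangle=(1+o(1))\|u\|_\phi^2$, and $1\lesssim Z_*\lesssim1$ on $I$ gives the norm equivalence. The sup bound follows from (a).

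Part (c) follows from the generating function, (a), (b), and (6). ∎

**Lemma 2 (Label noise).** *Let $v^\theta_1,\dots,v^\theta_K\in\mathbb R^N$ be a family determined by the features and indexed by a subset of $[-N,N]^{2K}$. Suppose it is $N$-Lipschitz in $\theta$ for the sup norms. Then w.h.p., for all $\theta$,*

$$
\Big|\sum_k\langle\zeta_k,v_k^\theta\rangle\Big|\lesssim\eta\max_k\|v_k^\theta\|+N^{-2}.
$$

*Proof.* Condition on the features. The sum is an average of $N$ independent centered variables whose squared ranges add up to at most $4NK\max_k\|v_k^\theta\|^2$. Apply Hoeffding's inequality on an $N^{-3}$-net of at most $N^{10K}$ points, and use $K\log N\lesssim1$. Passing to the net costs at most $2N^{-2}$. ∎

Call a function *tame* if it is holomorphic near the rectangle $\Omega=\{z:\operatorname{Re}z\in I,\ |\operatorname{Im}z|\le1/10\}$ and has modulus $\lesssim1$ there. On $\Omega$, each term of $Z_*$ has argument in $[-1/10,1/10]$. Therefore

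$$
|Z_*|\gtrsim1\quad\text{and}\quad1\lesssim\operatorname{Re}q_k\le|q_k|\lesssim1\qquad\text{on }\Omega. \tag{7}
$$

Put $\kappa=\exp(-\ell^{6/5}/8)$. Note that $\kappa\Lambda^C\to0$ for every fixed $C$.

**Lemma 3 (Approximation of tame functions).** *There is a fixed space $\mathcal V$ of dimension $o(n_0)$ such that, w.h.p., every tame $f$ that is real on $I$ satisfies $\min_{v\in\mathcal V}\|f-v\|\lesssim\kappa$.*

*Proof.* Let $t=\lceil\ell^{3/5}\rceil$ and cut $[-t,t]$ into intervals of length $1/10$. Let $\mathcal V$ consist of the functions that vanish outside $[-t,t]$ and are polynomials of degree below $t^2$ on each interval. Its dimension is $20t^3=o(n_0)$.

Taylor expansion at the midpoints approximates $f$ on $[-t,t]$ with error $\lesssim2^{-t^2}$. By Markov's inequality, w.h.p. at most a fraction $e^{-t^2/4}$ of the sample lies outside $[-t,t]$. ∎

The next lemma isolates the effect of mini-batching. For a positive vector $r\in\mathbb R^N$ and a set $U\subseteq[N]$, put $r(U)=\sum_{j\in U}r_j$ and $\bar v(U)=\sum_{j\in U}r_jv_j/r(U)$. Define

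$$
A_rv(i)=\mathbb E[\bar v(\mathcal B)\mid i\in\mathcal B],\qquad T_rv=\frac1\gamma\Big(A_rv-\frac{\langle r,v\rangle}{\langle r\rangle}\Big)\quad(B<N).
$$

Both operators are unchanged when $r$ is rescaled. Write $T_k=T_{q_k}$.

**Lemma 4 (The batch operator).** *Let $2\le B\le N-1$, and let all entries of $r$ and $r'$ lie in $[\Lambda^{-C},\Lambda^C]$.*

*(a) We have $\langle r,T_rv\rangle=0$, $\|T_rv\|_\infty\lesssim\|v\|_\infty$, and $\|T_rv-T_{r'}v\|_\infty\lesssim\|r-r'\|_\infty\|v\|_\infty$.*

*(b) There are tame functions $d_k$ and $f_{k,i}$, real on $I$ and determined by the features, such that for all $v$,*

$$
|T_kv(i)-d_k(x_i)v_i-\langle v,f_{k,i}\rangle|\lesssim\|v\|_\infty/N.
$$

*(c) For some $x_0\in I$, $|d_K(x)-d_1(x)|\gtrsim|x-x_0|$ on $I$.*

*Proof.* **An exact formula.** First, $\langle r,A_rv\rangle=B^{-1}\mathbb E[r(\mathcal B)\bar v(\mathcal B)]=\langle r,v\rangle$, so $\langle r,T_rv\rangle=0$. Let $U$ be a uniformly random set of size $B-1$, and put

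$$
\beta_i(U)=\frac{Br_i\,(v_i-\bar v(U))}{r_i+r(U)}.
$$

If $i\notin U$, then $\bar v(U\cup\{i\})=\bar v(U)+\beta_i(U)/B$. For $i\ne j$, batches containing both indices cancel in $A_rv(i)-A_rv(j)$, and $\mathbb P(j\notin\mathcal B\mid i\in\mathcal B)=B\gamma$. Averaging over $j$ with weights $\rho_j=r_j/r([N])$ gives

$$
T_rv(i)=\sum_j\rho_j\,\mathbb E[\beta_i(U)-\beta_j(U)\mid i,j\notin U]. \tag{8}
$$

Since $1\lesssim r(U)/B\lesssim1$, both $|\beta_i(U)|$ and its Lipschitz constant in $r$ are $\lesssim\|v\|_\infty$. This proves (a).

**Removing the conditioning.** Take $r=q_k$. Replacing one element of $U$ changes $\beta_i(U)$ by $\lesssim\|v\|_\infty/B$. We can couple $U$ with its conditioned version by replacing $i$ and $j$, when present, with uniformly chosen new elements. The expected number of replacements is at most $2B/N$. So dropping the conditioning in (8) costs $\lesssim\|v\|_\infty/N$.

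With $U'$ uniform of size $B-2$, define

$$
d_k(x)=\mathbb E\,\frac{Bq_k(x)}{q_k(x)+r(U)},\qquad
\chi_i(x)=\mathbb E\,\frac{B(B-1)\,r_i\,q_k(x)}{(q_k(x)+r(U'))(r_i+q_k(x)+r(U'))}.
$$

These functions are tame by (7). Expanding $\bar v(U)$ gives

$$
\mathbb E\beta_i(U)=d_k(x_i)v_i-\frac1N\sum_jv_j\,\mathbb E\left[\frac{B(B-1)r_ir_j}{r(U)(r_i+r(U))}\;\middle|\;j\in U\right].
$$

By the same coupling, applied to $U\setminus\{j\}$, the last expectation differs from $\chi_i(x_j)$ by $\lesssim1/N$. Thus (b) holds with

$$
f_{k,i}=-\chi_i+\sum_j\rho_j\chi_j-q_kd_k/\langle q_k\rangle.
$$

**Monotonicity.** On $I$, $d_k'=q_k'\,\mathbb E[Br(U)/(q_k+r(U))^2]$, and the expectation is $\gtrsim1$. Since $q_k'=q_k\sum_lq_l(\mu_k-\mu_l)$, we have $q_K'\gtrsim1$ and $q_1'\le0$. Hence $(d_K-d_1)'\gtrsim1$. Take $x_0$ to minimize $|d_K-d_1|$ on $I$. ∎

### A.2 The structure of a fit

**Lemma 5 (Localization).** *Let $2\le B\le N$. W.h.p., every fit can be normalized, by shifting its slopes and rescaling $a$, so that*

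$$
|w_k-\mu_k|\lesssim\eta,\qquad 1\lesssim\sum_ka_k\lesssim1,\qquad Z-Z_*=\tilde O(\eta),\qquad|\tilde a_k-a_k^*|\lesssim\eta.
$$

*Proof.* Let $\delta_k$ be $\log(e^{w_kx}/(Zq_k))$ minus its sample mean, and let $\sigma=\max_k\|\delta_k\|$. On $\Theta$ we have $\|\delta_k\|_\infty\le C\ell$.

Fix $k$ and a batch $\mathcal B$. Let $\nu_t$ be the distribution on $\mathcal B$ proportional to $q_ke^{t\delta_k}$, and let $\psi(t)=\log\mathbb E_{\nu_0}e^{t\delta_k}$. For $t\in[0,1]$, the masses of $\nu_t$ lie between $\Lambda^{-C}/B$ and $\Lambda^C/B$. Since $\psi'$ and $\psi''$ are the mean and variance of $\delta_k$ under $\nu_t$,

$$
|\psi(1)|\lesssim\frac1B\sum_{i\in\mathcal B}|\delta_k(x_i)|,\qquad
\psi(1)-\psi'(0)\gtrsim\frac1{B^2}\sum_{i,j\in\mathcal B}(\delta_k(x_i)-\delta_k(x_j))^2.
$$

Put $\xi_k(i)=\mathbb E[\psi(1)\mid i\in\mathcal B]-\delta_k(x_i)$. The two bounds give

$$
\|\xi_k\|\lesssim\sigma,\qquad
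\langle q_k,\xi_k\rangle=\mathbb E_{\mathcal B}\Big[\frac{q_k(\mathcal B)}B\big(\psi(1)-\psi'(0)\big)\Big]\gtrsim\|\delta_k\|^2.
$$

The vectors $\xi_k$ have Lipschitz constant $\lesssim1$ on $\Theta$. So Lemma 2 gives, for every fit,

$$
0\ge\mathcal L_B(\theta)-\mathcal L_B(\theta^*)=\sum_k\langle q_k+\zeta_k,\xi_k\rangle\ge\Lambda^{-C}\sigma^2-\Lambda^C(\eta\sigma+N^{-2}).
$$

Hence $\sigma\lesssim\eta$.

Shift the slopes so that $w_1=\mu_1$. Then $\delta_k-\delta_1=(w_k-\mu_k)(x-\langle x\rangle)$, and Lemma 1(b) gives the first claim. Next rescale $a$ so that $\delta_1=\log(Z_*/Z)$. The bounds on $\delta_1$ give the second claim and $\|Z-Z_*\|\lesssim\eta$. Lemma 1(c) then gives the third.

Finally, $a_k^*=\langle q_k\rangle/\langle e^{\mu_kx}/Z_*\rangle$. This numerator differs from the one defining $\tilde a_k$ in (5) by $\lesssim\eta$, by Hoeffding's inequality. The denominators are $\gtrsim1$ and also differ by $\lesssim\eta$. ∎

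From now on, fits are normalized in this way. Their slopes are then distinct and lie in $[-2,2]$. Define

$$
W=\sum_k(\tilde a_k-a_k)e^{w_kx},\qquad g=\frac WZ,\qquad r_k=\frac{\tilde a_ke^{w_kx}}Z=\bar p_k(1+g).
$$

Then $\langle r_k\rangle=\hat\pi_k$ and $\sum_kr_k=1+g$. By Lemma 5 and (7),

$$
r_k-q_k=\tilde O(\eta),\qquad\text{and}\qquad(\bar p_k-q_k)/\eta\ \text{ is tame}. \tag{9}
$$

For $h\in\mathbb R^N$, multiply all $K$ scores at $x_i$ by $e^{th_i}$ in (4). Let $G(h)$ be the derivative of the loss at $t=0$. Then

$$
G(h)=-\langle h\rangle+\sum_k\langle Y_k,A_{r_k}h\rangle,\qquad |G(h)|\le2\|h\|_\infty.
$$

Substituting the definition of $T_{r_k}$ and using $\langle r_k,T_{r_k}h\rangle=0$ gives the exact identity

$$
G(h)=\langle g,h\rangle+\gamma R(h),\qquad R(h)=\sum_k\langle Y_k-r_k,T_{r_k}h\rangle. \tag{10}
$$

For $B=N$ the second term is absent. Since $\partial\mathcal L_B/\partial a_k=-G(e^{w_kx}/Z)$, every fit satisfies

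$$
G(e^{w_kx}/Z)=0\ \text{ if }a_k>0,\qquad G(g)=\sum_k\tilde a_k\,G(e^{w_kx}/Z)\le0. \tag{11}
$$

For $2\le B\le N-1$, put $\tau=\gamma\eta$. Then $N^{-5/2}\le\tau\le\eta$, $n_0\le m_B\le5n_0$, and $\tau^{-2}=N^{m_B/n_0}$.

**Lemma 6 (Scale of the gradient).** *Let $2\le B\le N-1$. W.h.p., for every fit, the quantities $g$, $\|W_J\|_\phi$, and $G(H_j/Z)$ for $j\le J$ are all $\tilde O(\tau)$.*

*Proof.* In $R(H_j/Z)$, replace $r_k$ by $q_k$ and $Z$ by $Z_*$. By Lemmas 4(a) and 5, this costs $\tilde O(\eta)$. What remains is $\sum_k\langle\zeta_k,T_k(H_j/Z_*)\rangle$, which is w.h.p. $\tilde O(\eta)$ for all $j\le J$ by Hoeffding's inequality. Thus $R(u/Z)=\tilde O(\eta\|u\|_\phi)$ for $u\in\mathcal P_J$.

Apply this to $W_J$. Lemma 1(c) gives $|R(g)|\le\tilde O(\eta)\|g\|+N^{-13}$. By (10) and (11),

$$
\|g\|^2\le\gamma|R(g)|\le\tilde O(\tau)\|g\|+N^{-13},
$$

so $\|g\|=\tilde O(\tau)$. The claims follow from Lemma 1(c) and (10). ∎

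### A.3 Proof of Theorem 1

It suffices to take $\varepsilon\le1/4$ and prove the bound $(1+3\varepsilon)m_B$. Put

$$
m=\lceil(1+\varepsilon)m_B\rceil,\qquad m'=\lceil(1+2\varepsilon)m_B\rceil,\qquad M=\lceil(1+3\varepsilon)m_B\rceil\le9n_0.
$$

By (6),

$$
\frac1{\sqrt{m!}}=\tilde O(\tau N^{-\varepsilon/2}),\qquad\sqrt{\frac{m'!}{M!}}=\tilde O(N^{-\varepsilon/2}),\qquad\frac1{\sqrt{J!}}\le\frac\tau{\sqrt{M!}}. \tag{12}
$$

We first show that $M$ survivors would make the gradient much smaller than $\tau$ in all directions of degree at most $m'$. We then construct one such direction in which this fails for every fit.

**Many survivors force a small gradient.** Suppose a fit has at least $M$ survivors. Extend $G$ complex-linearly, let $c_j=G(H_j/Z)$, and consider the entire function

$$
F(w)=G\big(e^{wx-w^2/2}/Z\big)=\sum_jc_j\frac{w^j}{\sqrt{j!}}.
$$

By (11), $F$ has $M$ distinct zeros in $[-2,2]$. The interpolation remainder at these zeros, in Hermite–Genocchi form, gives for complex $|w|\le1$

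$$
|F(w)|\le3^M\max_{|z|\le2}\frac{|F^{(M)}(z)|}{M!}\le3^M\sum_{j\ge M}\frac{3^j|c_j|}{\sqrt{j!}}.
$$

Here we used $\binom jM2^{j-M}\le3^j$. For $j\le J$, Lemma 6 gives $c_j=\tilde O(\tau)$. For $j>J$ we have $|c_j|\lesssim b_j$. By Lemma 1(a) and (12), the right side is therefore $\tilde O(\tau/\sqrt{M!})$.

Cauchy's estimate on the unit circle now gives $c_j=\tilde O(\tau\sqrt{j!/M!})$. Consequently

$$
G(u/Z)=\tilde O(\tau N^{-\varepsilon/2})\qquad\text{for all }u\in\mathcal P_{m'}\text{ with }\|u\|_\phi=1. \tag{13}
$$

**A test direction.** Choose $u\in\mathcal P_{m'}$ with $\|u\|_\phi=1$ such that $h=u/Z_*$ satisfies

$$
\Big\langle h-\gamma\sum_kq_kT_kh,\ \frac P{Z_*}\Big\rangle=0\quad(P\in\mathcal P_m),\qquad\langle h,v\rangle=0\quad(v\in\mathcal V). \tag{14}
$$

These are $m+1+o(n_0)<m'$ homogeneous linear conditions, so such a $u$ exists. The conditions involve only the features. We may therefore choose $u$ without reference to the labels or the fit.

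By Lemma 1(b), $\|h\|\lesssim1$ and $h=\tilde O(1)$. Lemmas 3 and 4(b) then give

$$
|\langle h,f\rangle|\lesssim\kappa\ \text{ for tame }f\text{ real on }I,\qquad\|T_kh-d_kh\|_\infty\lesssim\kappa. \tag{15}
$$

**The noise in this direction is not small.** Let $S=\sum_k\langle\zeta_k,T_kh\rangle$. Given the features, $S$ is a sum of independent centered variables of size $\tilde O(1/N)$, and

$$
N\operatorname{Var}S=\sum_{k<l}\big\langle q_kq_l(T_kh-T_lh)^2\big\rangle\gtrsim\|T_Kh-T_1h\|^2.
$$

Let $x_0$ be as in Lemma 4(c). Integration by parts gives

$$
1=\int u^2\phi=\int(x-x_0)\,u\,(xu-2u')\,\phi\le2\sqrt{m'+1}\;\|(x-x_0)u\|_\phi.
$$

The last step uses Cauchy–Schwarz and the identity $xH_j-2H_j'=\sqrt{j+1}\,H_{j+1}-\sqrt j\,H_{j-1}$. By Lemmas 4(c) and 1(b),

$$
\|(d_K-d_1)h\|\gtrsim\|(x-x_0)u\|\gtrsim1.
$$

Together with (15), this shows $\operatorname{Var}S\gtrsim\eta^2$. By the Berry–Esseen theorem, the conditional probability that $|S|\le\Lambda^{-1}\sqrt{\operatorname{Var}S}$ is at most $C/\Lambda+\tilde O(\eta)$. Hence w.h.p.

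$$
|S|\gtrsim\eta. \tag{16}
$$

**No fit can cancel the noise.** Put $v_k^\theta=T_{r_k}(u/Z)-T_kh$. By scale invariance, $T_{r_k}=T_{e^{w_kx}/Z}$, so this family does not involve the labels. By Lemma 4(a), its Lipschitz constant is $\tilde O(1)$ on the set

$$
\Big\{a\ge0,\ \ \Lambda^{-C}\le\sum_ka_k\le\Lambda^C,\ \ w\in[-2,2]^K\Big\},
$$

which contains every normalized fit. At a fit, Lemma 4(a), Lemma 5, and (9) give $v_k^\theta=\tilde O(\eta)$. Lemma 2 and (9) then give, w.h.p. for all fits,

$$
\sum_k\langle Y_k-r_k,v_k^\theta\rangle=\sum_k\langle\zeta_k,v_k^\theta\rangle+\sum_k\langle q_k-r_k,v_k^\theta\rangle=\tilde O(\eta^2).
$$

Insert this and $Y_k-r_k=\zeta_k+(q_k-\bar p_k)-\bar p_kg$ into (10). Since $g=\tilde O(\tau)$, we may replace $u/Z$ by $h$, and $\bar p_k$ by $q_k$, in the terms containing $g$. The cost is $\tilde O(\tau\eta)$, and we obtain

$$
G(u/Z)=\gamma S+\gamma\sum_k\langle q_k-\bar p_k,T_kh\rangle+\Big\langle g,\ h-\gamma\sum_kq_kT_kh\Big\rangle+\tilde O(\tau\eta).
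$$

We bound the three terms in turn.

1. The first has modulus $\gtrsim\tau$, by (16).
2. The second has modulus $\lesssim\tau\kappa$, by (15), because $(q_k-\bar p_k)d_k/\eta$ is tame.
3. For the third, Lemmas 5, 6, and 1(c) give $g=W_m/Z_*+\tilde O(\tau\eta+1/\sqrt{m!})$. The part $W_m/Z_*$ contributes zero by (14). So the term is $\tilde O(\tau N^{-\varepsilon/2})$ by (12).

The first term dominates, so w.h.p. $|G(u/Z)|\ge\Lambda^{-C}\tau$ for every fit. This is incompatible with (13). Hence no fit has $M$ or more survivors. ∎

### A.4 Proof of Theorem 2

**Moment matching.** The $j$-th Hermite coefficient of $W$ is $(j!)^{-1/2}\sum_k(\tilde a_k-a_k)e^{w_k^2/2}w_k^j$. By Lemma 6 it is $\tilde O(\tau)$ for $j\le J$. For $j\le(1-\varepsilon)m_B$, (6) gives $\tau\sqrt{j!}=\tilde O(N^{-\varepsilon/2})$. By Lemma 5, replacing $w_k$ by $\mu_k$ and $\tilde a_k$ by $a_k^*$ in the sum costs $\tilde O(\eta)$. With $\alpha_k=a_ke^{\mu_k^2/2}$, we get

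$$
\sum_k(\pi_k-\alpha_k)\mu_k^j=\tilde O(N^{-\varepsilon/2})\qquad\text{for }j\le(1-\varepsilon)m_B.
$$

Let $n=\min\{K,\lfloor(1-\varepsilon)m_B\rfloor\}$. Taking every $\lfloor(K-1)/(n-1)\rfloor$-th mean gives $n$ equally spaced nodes with gap at least $1/n$. Let $P$ have degree below $n$. By Lagrange interpolation at these nodes, the absolute values of its coefficients sum to at most

$$
\max_k|P(\mu_k)|\sum_{j=1}^n\frac{(2n)^{n-1}}{(j-1)!\,(n-j)!}\le C^n\max_k|P(\mu_k)|.
$$

Since $C^n=\tilde O(1)$,

$$
\Big|\sum_k(\pi_k-\alpha_k)P(\mu_k)\Big|\le\tilde O(N^{-\varepsilon/2})\max_k|P(\mu_k)|. \tag{17}
$$

**Part (a).** Here $n=K$. Apply (17) to the polynomial that equals one at $\mu_k$ and zero at the other means. This gives $a_k=a_k^*+\tilde O(N^{-\varepsilon/2})$, which is positive because $a_k^*\gtrsim1$. By Lemma 5, $|p_\theta(k|x)-q_k(x)|=\tilde O(N^{-\varepsilon/2})$ uniformly on $I$. Since $\mathbb P(x\notin I)\le1/N$, the claim follows.

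**Part (b).** The mixture is regular for every value of $\omega$, so (17) holds w.h.p. Fix $\mathcal S\subset[K]$ with $|\mathcal S|\le(1-\varepsilon)n$, and let

$$
V_{\mathcal S}=\big\{(P(\mu_k))_{k\le K}:\ \deg P<n,\ \ P(\mu_k)=0\text{ for }k\in\mathcal S\big\}.
$$

This subspace of $\mathbb R^K$ has dimension $d=n-|\mathcal S|\ge\varepsilon n$. If $\mathcal S$ is the survivor set of a fit, then $\alpha$ is orthogonal to $V_{\mathcal S}$. By (17), the projection of $\omega=(\sum_l\omega_l)\pi$ onto $V_{\mathcal S}$ then has Euclidean norm at most $N^{-\varepsilon/3}$.

We bound the probability of so small a projection. By the Cauchy–Binet formula, the matrix of an orthonormal basis of $V_{\mathcal S}$ has a $d\times d$ minor of modulus at least $K^{-d/2}$. Conditionally on the coordinates of $\omega$ outside that minor, the projection has density at most $K^{d/2}$. The probability is therefore at most

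$$
(2\sqrt K\,N^{-\varepsilon/3})^d\le N^{-\varepsilon^2n/4}.
$$

There are at most $(K+1)^n$ sets $\mathcal S$, and $K=N^{o(1)}$. By a union bound, w.h.p. every fit keeps more than $(1-\varepsilon)n\ge(1-3\varepsilon)\min\{K,m_B\}$ classes. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

### A.5 Proofs of Propositions 1 and 2

**The CE rate.** This is the standard covering argument for maximum likelihood. Given a CE minimizer $\theta$, round every coordinate up to a multiple of $N^{-3}$. The result $\theta'$ lies in a fixed set of at most $N^{CK}$ points, and $p_\theta\le(1+1/N)p_{\theta'}$ on $I$. So the likelihood ratio of $\theta'$ against $\theta^*$ is at least $1/e$.

For a fixed $\theta'$, the square root of this ratio has expectation at most $(1-\operatorname{err}(p_{\theta'})^2/2)^N$. Markov's inequality and a union bound give $\operatorname{err}(p_{\theta'})\le C\sqrt{K\log N/N}$ w.h.p. Finally, $\operatorname{err}(p_\theta)\le\operatorname{err}(p_{\theta'})+2/N$.

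**The full batch.** For $B=N$, (10) and (11) give $\|g\|^2\le0$ at every fit. So $W$ vanishes at $N\ge K$ almost surely distinct points. A nontrivial sum of $K$ real exponentials with distinct slopes has at most $K-1$ real zeros, so $\tilde a=a$. Equivalently, the predicted class marginal $s_k=\langle p_\theta(k|\cdot)\rangle$ equals $\hat\pi_k$.

Wherever the CE loss is finite,

$$
\mathcal L_N=\mathcal L_{\mathrm{CE}}-\mathrm{KL}(\hat\pi\,\|\,s)+c,\qquad c=\sum_k\hat\pi_k\log(N\hat\pi_k).
$$

Thus $\mathcal L_N\le\mathcal L_{\mathrm{CE}}+c$ on $\Theta$, with equality at every minimizer of $\mathcal L_N$. The two losses therefore have the same minimizers, which proves Proposition 1. ∎

**The bias reset.** The classifier (5) is unchanged by the normalization of Lemma 5. By (9), $|\bar p_k-q_k|\lesssim\eta$ on $I$. Since $K\lesssim1$ and $\mathbb P(x\notin I)\le1/N$, Proposition 2 follows. ∎
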